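\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\erfc}{\mathsf{erfc}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Molecular Timing Channels with an Uncertain Drift:\\ Optimal Detection and Saturation of Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study communication by the release times of $M$ indistinguishable particles that diffuse on a half-line with an absorbing receiver. The drift may vary arbitrarily in space and time, and is known only to be bounded by a fixed $v>0$. A code must be reliable for every message under every such drift. For simultaneous release, a window of fixed length $T$, and a fixed error probability below $1/2$, the number of distinguishable release times is asymptotic to $T(\log M)^2/v$ in the natural units of the channel. Thresholding the $\lceil\log M\rceil$-th arrival attains this limit, and the first-arrival detector comes within a constant factor. With arbitrary release times and $1\le T\le\log M$, the longest decodable message has order $T^{1/4}(\log M)^{3/4}$ bits. The capacity per unit time is bounded by a constant that depends on $v$ but not on the release rate. We also construct a bounded random drift, independent of the message, under which the last two upper bounds hold for the average error probability, the first with an extra factor of order at most $(\log\log M)^2$.
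\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} a diffusion-based molecular timing (DBMT) channel, a message selects the times at which particles are released, and the receiver sees the times at which they arrive. The number $M$ of particles plays the role of transmit energy. Two basic questions are how much information a large $M$ buys, and how much of it a simple receiver can collect.

Murin, Farsad, Chowdhury and Goldsmith \cite{murin} studied these questions for $M$ particles released together into a still fluid. They showed that averaging the arrival times does not help, and proposed the first-arrival (FA) detector. It is close to the maximum-likelihood (ML) detector for small $M$, and it supports messages of order $\log\log M$ bits \cite[Thm.~6]{murin}. For large $M$, ML detection is better. Other order statistics were studied in \cite{order}, and capacity bounds for particles of finite lifetime were derived in \cite{farsad}. Eckford \cite{eckford} observed that the capacity per unit time is infinite when the supply of particles is unlimited.

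These works, like the analysis of a constant drift in \cite{srinivas}, assume that the law of the propagation delay is known exactly. That assumption becomes more demanding as $M$ grows. In a still fluid, a sample quantile of the arrivals locates the release time to within order $M^{-1/2}$, so one burst carries at least $\frac12\log M-O(1)$ nats. Such a receiver needs the medium to be calibrated to a similar precision. Time-varying and random drifts have recently been modeled in \cite{lee,merdan}, but we know of no capacity scaling law or converse for a drift that is unknown.

In this work the drift is an unknown function of time and position, bounded by $v$. We show that every $v>0$, however small, changes the answers to both questions. For codes that must work under all such drifts we prove three results.

First, a single burst can distinguish $(1+o(1))T(\log M)^2/v$ release times and no more (Theorem~\ref{thm:burst}). The $\log\log M$ scaling of \cite{murin} is therefore a limit on every receiver, and the FA detector is optimal to within a bounded number of bits. Lawley \cite{lawley} showed that forces do not affect the fastest arrival to leading order. Our converse shows that a bounded drift can also remove the additional information in the later arrivals.

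Second, staggered release does much better than a single burst. For $1\le T\le\log M$, the largest message has order $T^{1/4}(\log M)^{3/4}$ bits (Theorem~\ref{thm:main}). This order is achieved by on-off keying of geometrically growing bursts, with one threshold test per bit. The converse allows every release pattern and every decoder, and it makes no assumption that removes inter-symbol interference.

Third, the capacity per unit time is bounded uniformly in the release rate (Theorem~\ref{thm:cap}). The converses for general codes do not rely on a drift that depends on the message: up to a factor $(\log\log M)^2$ in the one-shot bound, they hold for the average error probability under one fixed random drift (Theorem~\ref{thm:random}).

The closest analogues are in noncoherent fading, where capacity may grow double-logarithmically in the power \cite{lapidothmoser}, and is bounded when the multipath gains decay slowly enough \cite{koch}. Those channels have a fixed number of degrees of freedom per unit time. Ours has no bandwidth limit, and the main difficulty is to count the degrees of freedom. We do so in Lemma~\ref{lem:count}, which combines a differential inequality of Li--Yau type \cite{liyau}, adaptive subdivision as in \cite{birman}, and the classical counting of analytic functions \cite{kolmogorov}. We also adapt the permanent method of Han and Niles-Weed \cite{han} to compare the arrivals with a Poisson process.

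Section~\ref{sec:model} gives the model. Simultaneous release is treated in Section~\ref{sec:burst}, arbitrary release times in Section~\ref{sec:general}, random drifts in Section~\ref{sec:random}, and capacity in Section~\ref{sec:cap}. Section~\ref{sec:conc} concludes. Three proofs are deferred to the appendices.

{\bf Notation:} Logarithms are natural, $*$ is convolution in time, $\delta_s$ is the unit mass at $s$, and $\Phi_{\rm G}$ is the standard Gaussian distribution function. We write
\[
L=\log M,\qquad W=T+L,\qquad \Gamma=T^{1/4}W^{3/4}.
\]
Note that $T\le\Gamma$. The letter $K$ denotes a finite constant that may change from line to line. Unless stated otherwise, it depends only on $v$.

\section{Problem Formulation}\label{sec:model}

\subsection{System Model}

Let $d$ be the distance from the transmitter to the receiver, and $D_0$ the diffusion coefficient. We measure length in units of $d$, and time in units of the L\'evy scale parameter $c=d^2/(2D_0)$. A physical speed $v_{\max}$ then becomes $v=v_{\max}d/(2D_0)$. We assume the following.

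\begin{enumerate}[label={\bf A\arabic*})]
\item The transmitter is at $x=1$, and the receiver absorbs particles at $x=0$. They share a clock, and release and arrival times are exact.
\item A particle released at time $s$ obeys $dX_t=b(t,X_t)\,dt+dB_t$ with $X_s=1$, until it is absorbed. All particles see the same drift $b$, and their standard Brownian motions $B$ are independent.
\item The drift is a Borel function with $|b(t,x)|\le v$. Such a drift is called \emph{admissible}. The transmitter and the receiver know $v$, but not $b$.
\end{enumerate}

For $v=0$ this is the DBMT channel without flow of \cite{murin}. The drift stands for the combined effect of flow and external forces. It is not required to be incompressible.

\subsection{Codes and Error Criteria}

\begin{definition}
An $(N,M,T)$ code has $N$ codewords $\mu_1,\dots,\mu_N$, each a sum of at most $M$ unit masses placed at release times in $[0,T]$. The receiver observes the unordered set of arrival times in $[0,T]$. It decodes using disjoint measurable sets $\mD_1,\dots,\mD_N$ of such observations.
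\end{definition}

Let $P_{\mu,b}$ be the law of the observation. The \emph{worst-case error probability} is $\max_i\sup_b\,(1-P_{\mu_i,b}(\mD_i))$, where the supremum is over admissible drifts. This is the maximal-error criterion for arbitrarily varying channels \cite{lapidothnarayan}. Let $N^*(M,T,\eps)$ be the largest $N$ for which it can be made at most $\eps$. Let $N_1^*(M,T,\eps)$ be the same quantity when each codeword releases exactly $M$ particles at a single time.

If $b$ is random and independent of the message, the \emph{average error probability} is $1-N^{-1}\sum_i\E\,P_{\mu_i,b}(\mD_i)$.

\subsection{Bounds on the Propagation Delay}

Under a constant drift $a$ directed away from the receiver, the time needed to come a distance $\ell$ closer has density \cite[Sec.~3.5.C]{karatzas}
\begin{equation}\label{eq:kernel}
f_\ell(u)=\frac{\ell}{\sqrt{2\pi u^3}}\exp\Big(-\frac{(\ell+au)^2}{2u}\Big),\qquad u>0,
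\end{equation}
and $f_\ell(u)=0$ for $u\le0$. For $a\ge0$ its total mass is $e^{-2a\ell}$. Let $F(t)=\erfc(1/\sqrt{2t})$ be the L\'evy distribution function, which corresponds to $a=0$ and $\ell=1$. The usual Gaussian tail bounds give
\begin{equation}\label{eq:mills}
\frac1{1+t}\le \frac{F(t)}{\sqrt{2t/\pi}\;e^{-1/(2t)}}\le 1 .
\end{equation}
Under an admissible drift, a path stays between the paths that have the same Brownian motion and constant drifts $\pm v$. Hence, for every release time, the delay $Z$ satisfies
\begin{equation}\label{eq:envelope}
e^{-v-v^2t/2}F(t)\le \Pr\{Z\le t\}\le e^{v}F(t).
\end{equation}

\section{Simultaneous Release: Optimality of Early Arrivals}\label{sec:burst}

\begin{theorem}\label{thm:burst}
Fix $v>0$, $T>0$ and $0<\eps<1/2$. As $M\to\infty$,
\[
N_1^*(M,T,\eps)=(1+o(1))\,\frac{T(\log M)^2}{v}.
\]
This is achieved by comparing the $\lceil\log M\rceil$-th arrival with fixed thresholds. Comparing the first arrival with fixed thresholds achieves at least $(1-o(1))T(\log M)^2/(v+\omega_\eps)$ messages, where $\omega_\eps=\frac12\log\big(\frac3\eps\log\frac3\eps\big)$.
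\end{theorem}

\begin{proof}
Let $k=1$ or $k=\lceil L\rceil$, and define $u_k$ by $MF(u_k)=k$. By \eqref{eq:mills}, $u_k\sim1/(2L)$, and $F(u_k+z/(2L^2))/F(u_k)\to e^z$ for every fixed $z$. Consider the number of particles that arrive within $u_k+z/(2L^2)$ of the release. It is binomial. By \eqref{eq:envelope}, its mean lies between $(1-o(1))ke^{z-v}$ and $(1+o(1))ke^{z+v}$, uniformly in the drift.

For $k=\lceil L\rceil$ and any fixed $\eta>0$, Chebyshev's inequality places the $k$-th arrival in the window $|z|<v+\eta$ with probability tending to one. This window has duration $(v+\eta)/L^2$.

For $k=1$, the first arrival precedes $z=-v-\log(3/\eps)$ with probability at most $\eps/3+o(1)$. It follows $z=v+\log\log(3/\eps)$ with probability at most $\eps/3+o(1)$. The window between these points has duration $(v+\omega_\eps)/L^2$.

In either case, space the release times in $[0,T-1/L]$ by the duration of the window. The windows are then disjoint and end before $T$. Letting $\eta\to0$ proves achievability. The converse is proved in Appendix~\ref{app:burst}.
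\end{proof}

\begin{remark}[{\em FA versus optimal detection}]
Both the best receiver and the FA detector convey $2\log\log M+O(1)$ nats. The converse remains valid for a receiver that waits for all $M$ arrivals. In physical units, the best timing resolution is asymptotic to $vc/(\log M)^2$.
\end{remark}

\section{Arbitrary Release Times}\label{sec:general}

\begin{theorem}\label{thm:main}
For every $v>0$ there is a constant $K$ such that the following hold for all $0<\eps<1$.
\begin{enumerate}[label=(\alph*)]
\item If $M\ge M_0(v,\eps)$ and $1\le T\le\log M$, then
\[
\log N^*(M,T,\eps)\ge K^{-1}\,T^{1/4}(\log M)^{3/4}.
\]
\item For all $M\ge3$ and $T\ge1$,
\[
\log N^*(M,T,\eps)\le K\,T^{1/4}(T+\log M)^{3/4}+2\log\frac1{1-\eps}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[{\em Origin of the exponent}]
Suppose that the release rate grows like $e^{rt}$ with $r$ large. The ages of the arriving particles then have density proportional to $e^{-ru}f_1(u)$, which has a peak of width of order $r^{-3/4}$. A growing signal therefore sees a sharper channel. The particle budget allows $r$ of order $L/T$, which gives order $T(L/T)^{3/4}$ resolvable slots.
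\end{remark}

\subsection{A Code with Geometrically Growing Bursts}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $\tau=\sqrt{T/L}\le1$, $r=1/(2\tau^2)$ and $h=\kappa\tau^{3/2}$, where $\kappa\ge1$ will depend only on $v$. Use the slots $s_k=kh$, $k\ge0$, that satisfy $s_k+\tau\le T$. For $L\ge4$ their number $n$ obeys
\[
T^{1/4}L^{3/4}/(2\kappa)\le n\le L+1 .
\]
If bit $k$ is one, release $\lceil M^{1/4}e^{rs_k}\rceil$ particles at time $s_k$. Otherwise release none. Since $e^{rT}=M^{1/2}$, at most $2nM^{3/4}$ particles are used, which is at most $M$ for large $M$.

Let $C_k$ be the number of arrivals up to time $s_k+\tau$. If bit $k$ is one, then \eqref{eq:mills} and \eqref{eq:envelope} give
\[
\E C_k\ge S_k\triangleq\tfrac12M^{1/4}e^{rs_k}e^{-v-v^2/2}\sqrt{2\tau/\pi}\;e^{-1/(2\tau)} .
\]
Since $\tau\ge L^{-1/2}$, we have $S_k\ge M^{1/5}$ for large $M$.

A burst $j\ne k$ contributes to $C_k$ only if its age $u=\tau+(k-j)h$ is positive. We have
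\[
r(u-\tau)+\frac1{2u}-\frac1{2\tau}=\frac{(u-\tau)^2}{2\tau^2u}.
\]
With $i=|k-j|$ we also have $u/\tau\le2i\kappa$. The mean contribution of burst $j$ is therefore at most
\[
4e^{2v+v^2/2}S_k\sqrt{u/\tau}\,\exp\Big(-\frac{(u-\tau)^2}{2\tau^2u}\Big)\le 4e^{2v+v^2/2}S_k\sqrt{2i\kappa}\,e^{-i\kappa/4}.
\]
Choose $\kappa$ so that these terms sum to at most $S_k/4$. Then $\E C_k\le S_k/4$ whenever bit $k$ is zero.

Decode bit $k$ as one if $C_k\ge S_k/2$. The variance of $C_k$ is at most its mean, so Chebyshev's inequality bounds the error probability of this test by $4/S_k$. The worst-case error probability is at most $4nM^{-1/5}$, which tends to zero.
\end{proof}

\subsection{Two Lemmas for the Converse}

From now on we fix the \emph{reference drift} $b\equiv a=v/2$, and $f_\ell$ denotes \eqref{eq:kernel} with this $a$. In the converses we may take $T$ to be an integer, since a code of duration $T$ is also a code of duration $\lceil T\rceil$.

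To keep arrival rates positive, we add to every codeword a fictitious particle released at time $-1$. Let $\mV$ be the set of positive measures $\nu$ that consist of an atom at $-1$ of mass in $[1/e,e]$ and a measure on $[0,T]$ of mass at most $eM$. The first lemma bounds the number of essentially different arrival rates.

\begin{lemma}\label{lem:count}
Let $\ell\in\{1/4,1\}$, $q\in\{0,8\}$ and $0<\eta\le1$, and put $\varphi_\nu=\log(f_\ell*\nu)$. There is a constant $K=K(v,\eta)$ such that $\mV$ can be divided into at most $\exp(K\Gamma)$ classes if $q=0$, and at most $\exp(K\Gamma\log^2(2+L/T))$ classes if $q=8$, with the following property. Each class has a partition of $[0,T]$ into at most $K\Gamma$ dyadic intervals of length at most one, called cells. For any members $\nu,\nu^*$ of the class and any cell $S$,
\begin{equation}\label{eq:cells}
\sup_S|\varphi_\nu-\varphi_{\nu^*}|\le\eta|S|^q,\qquad \int_S|\varphi_\nu''|\le K/|S| .
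\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

A fixed number of particles does not produce a Poisson process, so equal arrival rates need not give equal laws. The second lemma bounds the difference, independently of $M$. Let $Q_J$ be the law of a Poisson process of intensity $J$ on $[0,T]$.

\begin{lemma}\label{lem:poisson}
Suppose that finitely many independent particles arrive in $[0,T]$ with sub-probability densities $f^{(m)}\le K_1$, of masses $\theta_m\le\theta<1$. Let $J=\sum_mf^{(m)}$. Let $P$ be the law of the observation when one specified particle is left out. Then, for every measurable $\mD$,
\[
P(\mD)^2\le(1-\theta)^{-2}e^{K_1T/(1-\theta)}\,Q_J(\mD).
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:poisson}.
\end{proof}

\subsection{The Converse}

We show that a weak drift between the transmitter and the receiver can turn approximately equal arrival rates into exactly equal ones.

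\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The constants in Steps 1--3 do not depend on $\eta\le1$.

\emph{Step 1: the reference drift.} For a codeword $\mu$, put $\nu=\mu+\delta_{-1}$. Under the reference drift, let $u(t,x)$ be the mean density of particles, $J=f_1*\nu$ the mean arrival rate, and $A(t)=\int_{-1}^tJ$. First visits to $x=3/4$ occur at rate $\Lambda=f_{1/4}*\nu$. By the strong Markov property, $J=\Lambda*f_{3/4}$, and $u(\cdot,x)=\Lambda*g(\cdot,x)$ for $0<x<3/4$, where
\begin{equation}\label{eq:green}
g(t,x)=e^{a(x-3/4)-a^2t/2}\,\frac{e^{-(3/4-x)^2/(2t)}-e^{-(3/4+x)^2/(2t)}}{\sqrt{2\pi t}} .
\end{equation}
The function $g$ increases in $x$ on this range. The ratio $f_{3/4}(t)/g(t,1/4)$ is at most $\frac3{4t}e^{-5/(32t)}/(1-e^{-3/(8t)})$, which is bounded. Also, $f_1'/f_1$ is bounded below. For $1/4\le x\le1/2$ and $t-1\le s\le t$, these three facts give
\begin{equation}\label{eq:facts}
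\int_0^xu(t,y)\,dy\le u(t,x),\qquad J(t)\le Ku(t,x),\qquad J(s)\le KJ(t).
\end{equation}

\emph{Step 2: grouping the codewords.} Apply Lemma~\ref{lem:count} with $\ell=1/4$ and $q=0$. Within a class, the rates $\Lambda$ agree on $(-1,0]$ and have ratios in $[e^{-\eta},e^\eta]$ on $[0,T]$. The same then holds for $J$, and for $u$ on $0<x<3/4$.

We refine the classes so that the cumulative arrivals also match. Let $J^\circ$ be the arrival rate of a fixed member of a class. For each member, record the integers $\lfloor A(j)/(\eta J^\circ(j))\rfloor$, $j=0,\dots,T$. The first is common to all members. Given the record at $j$, the value $A(j+1)$ lies in an interval of length at most
\[
\eta J^\circ(j)+(e^\eta-e^{-\eta})\int_j^{j+1}J^\circ\le K\eta J^\circ(j+1),
\]
by \eqref{eq:facts}. The next record thus has at most $K$ values, and the class splits into at most $e^{KT}$ subclasses.

Choose a representative of each subclass, and mark its quantities with a star. The same estimate, applied on $[j,t]$, shows that every member satisfies
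\begin{equation}\label{eq:mass}
|A(t)-A^*(t)|\le K\eta J(t),\qquad 0\le t\le T .
\end{equation}

\emph{Step 3: a drift that reproduces $J^*$.} Let $V(t,x)=A(t)+\int_0^xu(t,y)\,dy$. Since $J=\frac12u_x(t,0)$, the forward equation for $u$ gives $V_t=\frac12V_{xx}-aV_x$ on $0<x<3/4$. The difference $D=V^*-V$ solves the same equation and vanishes for $t\le0$. By \eqref{eq:facts} and \eqref{eq:mass},
\[
|D|+|D_x|\le K\eta u\qquad\text{for }1/4\le x\le1/2,\ t\le T .
\]
Fix a smooth function $\chi(x)$ equal to one for $x\le1/4$ and to zero for $x\ge1/2$. Define
\[
p=u+\partial_x(\chi D),\qquad \beta=\frac{\chi'D_x+(\frac12\chi''-a\chi')D}{p},
\]
with $\beta=0$ outside $[0,T]\times[1/4,1/2]$. Fix $\eta=\eta(v)$ small enough that $p\ge u/2$ and $|\beta|\le v/2$ on this rectangle. Then $b=a+\beta$ is admissible, and it is smooth up to time $T$.

Direct computation gives $(\partial_t-\frac12\partial_x^2+a\partial_x)(\chi D)=-\beta p$. Differentiating in $x$ and adding the equation for $u$, we obtain
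\[
p_t=\tfrac12p_{xx}-(bp)_x+\nu(dt)\,\delta_1(dx),\qquad p(t,0)=0 .
\]
By uniqueness for the forward equation, $p$ is the mean density of the particles of $\nu$ under the drift $b$. Since $p=u^*$ for $x\le1/4$, their mean arrival rate is exactly $J^*$.

\emph{Step 4: counting the messages.} We check the hypotheses of Lemma~\ref{lem:poisson} under $b$. To arrive, a particle must first reach $x=1/2$ under the reference drift. Hence $\theta_m\le e^{-a}$.

Let $p_m$ be the position density of particle $m$, set to zero before its release. On $0<x<1/4$, the function $e^{-ax+a^2(s-t)/2}p_m(s,x)$ solves the heat equation in $(s,x)$ and vanishes at $x=0$. Extend it to an odd function of $x$. Its $L^1$ norm on $[t-1,t]\times[-1/4,1/4]$ is at most $K$. The interior derivative estimate for the heat equation \cite[Sec.~2.3.3]{evans} bounds its derivative at $(t,0)$ by a constant times this norm. Thus $f^{(m)}(t)=\frac12\partial_xp_m(t,0)\le K$.

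Apply Lemma~\ref{lem:poisson}, leaving out the fictitious particle. Every message $i$ in the subclass satisfies $(1-\eps)^2\le e^{KT}Q_{J^*}(\mD_i)$. The decoding sets are disjoint, so the subclass contains at most $e^{KT}(1-\eps)^{-2}$ messages. There are at most $e^{K\Gamma}$ subclasses, and the theorem follows.
\end{proof}

\section{A Random Drift Independent of the Message}\label{sec:random}

The drift just constructed depends on the codeword. The next theorem removes this dependence, and uses the average error probability.

\begin{theorem}\label{thm:random}
For every $v>0$ there is a random admissible drift, independent of the message and with a law that depends only on $v$, for which the following holds. If $M\ge3$ and $T\ge1$, every $(N,M,T)$ code with average error probability at most $\eps<1$ satisfies
\[
\log N\le K\,T^{1/4}(T+\log M)^{3/4}\log^2\Big(2+\frac{\log M}T\Big)+2\log\frac1{1-\eps}.
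\]
\end{theorem}

The code of Theorem~\ref{thm:main}(a) works for every admissible drift. For fixed $T\ge1$ and $0<\eps<1$, the longest message under this random drift therefore has $(\log M)^{3/4+o(1)}$ bits.

\begin{proof}
\emph{Step 1: the drift.} We use the Faber--Schauder functions $e_\alpha$ on the real line. They are the hats $(1-|t-k|)_+$ at the integers $k$, to which we assign level $j=0$, and the tents of height one on the dyadic intervals $I$ of length $2^{-j}$, $j\ge0$, which have level $j$. For a function $\psi$, the coefficient of the hat at $k$ is $c_k(\psi)=\psi(k)$. The coefficient $c_I(\psi)$ is the value of $\psi$ at the midpoint of $I$ minus the average of its values at the endpoints.

Let the $\xi_\alpha$ be independent, each with density $\frac12e^{-|\xi|}$ conditioned on $|\xi|\le j+1$, where $j$ is the level of $\alpha$. Put
\[
G=\sum_\alpha\sigma_\alpha\xi_\alpha e_\alpha,\qquad \sigma_\alpha=\sigma2^{-3j/4}.
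\]
Summing over the levels gives $|G|\le K\sigma$ and $|G(t+u)-G(t)|\le K\sigma u^{2/3}$. Take $\sigma$ small enough that $|G|\le1$. For $x>0$ define
\[
H(t,x)=1+\int_0^\infty\big(e^{G(t+u)}-1\big)f_x(u)\,du\ \in[1/e,e].
\]
We can also write
\[
H(t,x)=1+(e^{G(t)}-1)e^{-2ax}+\int_0^\infty\big(e^{G(t+u)}-e^{G(t)}\big)f_x(u)\,du .
\]
By \eqref{eq:kernel}, $|\partial_xf_x(u)|\le Ku^{-3/2}$. Since $u^{-3/2}\min(u^{2/3},1)$ is integrable, $|H_x|\le K\sigma$. Fix $\sigma=\sigma(v)$ so that $b=a+H_x/H$ is admissible. This is our random drift.

It is a Doob transform of the reference drift. Indeed, under the reference drift $H(t,X_t)$ is a bounded martingale. Its terminal value is $e^{G(Y)}$ if the particle arrives at time $Y$, and one if it never arrives. By Girsanov's theorem, a particle released at $s$ under $b$ has arrival density
\begin{equation}\label{eq:doob}
e^{G(t)}f_1(t-s)/H(s,1).
\end{equation}
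This density is at most $K$, and its mass is at most $\theta=1-(1-e^{-2a})/e<1$.

\emph{Step 2: reduction to finitely many coefficients.} With the fictitious particle included, codeword $i$ has arrival rate $\exp(G+\varphi_{i,G})$. Here $\varphi_{i,G}=\log(f_1*\nu)$ and $\nu=(\mu_i+\delta_{-1})/H(\cdot,1)\in\mV$. Lemma~\ref{lem:poisson} and Jensen's inequality give
\begin{equation}\label{eq:cox}
(1-\eps)^2\le e^{KT}\,\frac1N\sum_i\E\,Q_{\exp(G+\varphi_{i,G})}(\mD_i).
\end{equation}

Condition on all coefficients except those of the hats at $0,\dots,T$ and of the intervals $I\subset[0,T]$. Set to zero the coefficients of these intervals at levels $j\ge n$. The remaining coefficients correspond, by a linear bijection, to the values $G_l$ of $G$ at the grid points $t_l=l2^{-n}\in[0,T]$. Also replace $\varphi_{i,G}$ by its piecewise linear interpolant on this grid.

As $n\to\infty$, the resulting log-intensities converge uniformly to the original ones. By bounded convergence, it suffices to bound the sum in \eqref{eq:cox} for this truncated model, uniformly in $n$ and in the conditioning. The intensity is now determined by the vector
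\[
\Psi_i(G)=\big(G_l+\varphi_{i,G}(t_l)\big)_l .
\]
If $\pi_i$ denotes the density of this vector, the sum is at most $\int\max_i\pi_i$, because the sets $\mD_i$ are disjoint.

\emph{Step 3: the Jacobian.} The functions $\hat e_l=\partial G/\partial G_l$ are nonnegative, with $\sum_l\hat e_l\le1$ and $\sum_l\int\hat e_l\le T+1$. The derivative $\partial\log H(s,1)/\partial G_l$ is the integral of $\hat e_l$ against the density \eqref{eq:doob}. The Jacobian matrix of $\Psi_i$ is $\mathsf I-\mathsf A$, where $\mathsf A_{kl}$ is an average of these derivatives over release times $s$, with weights that do not depend on $l$. Hence
\[
\mathsf A_{kl}\ge0,\qquad\sum_l\mathsf A_{kl}\le\theta,\qquad\sum_l\max_k\mathsf A_{kl}\le KT .
\]
The first two properties make $\Psi_i$ injective on the convex support of $(G_l)$. All three together give $\operatorname{tr}\mathsf A^m\le KT\theta^{m-1}$. Therefore
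\[
\det(\mathsf I-\mathsf A)=\exp\Big(-\sum_{m\ge1}\frac{\operatorname{tr}\mathsf A^m}m\Big)\ge e^{-KT}.
\]

Now use Faber--Schauder coefficients as coordinates, which does not change the determinant. Let $\pi_0(y)=\prod_\alpha(2\sigma_\alpha)^{-1}e^{-|y_\alpha|/\sigma_\alpha}$. Since $\sum_j2^je^{-j}<\infty$, the coefficients of $G$ have density at most $e^{KT}\pi_0$. The change of variables formula gives
\begin{equation}\label{eq:density}
\pi_i(y)\le e^{KT}\sup_{\nu\in\mV}\pi_0\big(y-c(\varphi_\nu)\big).
\end{equation}

\emph{Step 4: counting.} A shift by $c$ changes $\pi_0$ by a factor of at most $\exp(\sum_\alpha|c_\alpha|/\sigma_\alpha)$. This is the property of Laplace noise used in differential privacy \cite{dwork}. Apply Lemma~\ref{lem:count} with $\ell=1$, $q=8$ and $\eta=1$. Let $D=\varphi_\nu-\varphi_{\nu^*}$ for two members of one class. We claim that
\begin{equation}\label{eq:shift}
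\sum_\alpha|c_\alpha(D)|/\sigma_\alpha\le K\Gamma .
\end{equation}

The hats contribute at most $KT$. A dyadic interval $I$ that strictly contains a cell is a union of shorter cells, so $|c_I(D)|\le2|I|^8$. There are fewer such intervals than cells, so they contribute at most $K\Gamma$.

Every other dyadic interval lies in a cell $S$, of length $w$ say. It satisfies both $|c_I(D)|\le2w^8$ and $|c_I(D)|\le|I|\int_I|D''|$. By \eqref{eq:cells}, the intervals of length $\delta$ inside $S$ contribute at most
\[
K\delta^{-3/4}\min\{w^9/\delta,\ \delta/w\}.
\]
Splitting at $\delta=w^5$ shows that the sum over dyadic $\delta$ is at most $Kw^{1/4}\le K$. Summing over the cells proves \eqref{eq:shift}.

By \eqref{eq:density} and \eqref{eq:shift}, $\max_i\pi_i$ is at most $e^{K\Gamma}$ times a sum of translates of $\pi_0$, one for each class. Its integral is thus at most $\exp(K\Gamma\log^2(2+L/T))$. Substituting in \eqref{eq:cox} completes the proof.
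\end{proof}

\section{Capacity per Unit Time}\label{sec:cap}

Let $\mathsf C(\lambda)$ be the supremum of the rates $R$ for which there are $(\lceil e^{RT}\rceil,\lfloor\lambda T\rfloor,T)$ codes whose worst-case error probability vanishes as $T\to\infty$. Define $\bar{\mathsf C}(\lambda)$ in the same way, using the average error probability under the drift of Theorem~\ref{thm:random}.

\begin{theorem}\label{thm:cap}
For every $v>0$ there is a constant $K$ such that
\[
\mathsf C(\lambda)\le\bar{\mathsf C}(\lambda)\le K\qquad\text{for all }\lambda>0 .
\]
The bound holds even if a codeword of duration $T$ may contain $e^T$ particles. If $v\le1/15$, then $\mathsf C(\lambda)>0$ for every $\lambda>0$.
\end{theorem}

\begin{proof}
The average error probability is at most the worst-case one. When $\log M\le T$, Theorem~\ref{thm:random} gives $\log N\le KT+2\log\frac1{1-\eps}$. This proves the upper bounds.

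Now let $v\le1/15$, so that $1-e^{-2v}<1/8$. Compare each path with the path of constant drift $v$. This gives a frame length $T_0\ge1/\lambda$ and a number $p<1/8$ such that $\Pr\{Z\ge T_0\}\le p$ under every admissible drift. Send one bit in each of $n=\lfloor T/T_0\rfloor$ frames, by releasing either one particle or none at its start. Read a one if the frame contains an arrival.

A particle with $Z\ge T_0$ corrupts at most two bits. Fix $p<p'<1/8$. With probability tending to one, uniformly in the drift, at most $2p'n$ bits are wrong. Since $4p'<1/2$, the Gilbert--Varshamov bound provides binary codes of positive rate that correct this many errors.
\end{proof}

\begin{remark}[{\em Spherical receiver in three dimensions}]
Let the receiver be an absorbing ball of radius $r_0$, whose surface is at distance one from the transmitter, and let $b$ be a vector field with $|b|\le v$. Theorems~\ref{thm:main} and \ref{thm:random} and the upper bound in Theorem~\ref{thm:cap} still hold, with constants that also depend on $r_0$.

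Indeed, the distance $x$ to the surface has the additional drift $1/(x+r_0)$. So \eqref{eq:envelope} holds with $v+1/r_0$ in place of $v$, which gives achievability. For the converses, use radial fields, and let $1/(x+r_0)$ play the role of $a$. Passage from $x$ to $y<x$ then has a L\'evy density multiplied by $(y+r_0)/(x+r_0)<1$. The exponential prefactor in \eqref{eq:green} becomes $(x+r_0)/(3/4+r_0)$, and $p_m/(x+r_0)$ solves the heat equation near the receiver. With these substitutions the proofs are unchanged.
\end{remark}

\section{Conclusions}\label{sec:conc}

When a code must tolerate every drift bounded by $v>0$, a single burst carries $2\log\log M+O(1)$ nats, and the FA detector collects all but a bounded number of them. Arbitrary release patterns in a fixed window carry order $(\log M)^{3/4}$ nats. Over long windows, no supply of particles that is linear in time raises the rate above a constant determined by $v$.

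The constant is sharp only in Theorem~\ref{thm:burst}. We have not determined how the other constants depend on $v$, or whether $\mathsf C(\lambda)$ is positive for large $v$. Theorem~\ref{thm:random} concerns one constructed random drift, not every random drift. Our converses also do not cover the smaller classes of time-independent drifts or incompressible flows.

\appendices
\numberwithin{equation}{section}

\section{Proof of the Converse in Theorem~\ref{thm:burst}}\label{app:burst}

Fix $0<\eta<1/2$, and put
\[
t_0=L^{-3/2},\qquad t_1=\frac{1-\eta}{2L},\qquad\bar\delta=\frac{v(1-\eta)^3}{2(1+\eta)L^2}.
\]
Let $|\delta|\le\bar\delta$. We construct an admissible drift under which a burst released at time $0$ imitates a burst released at time $\delta$ into a still fluid. All error terms are uniform in $\delta$.

Choose a smooth odd function $\psi$, depending only on $\eta$, such that $\psi(z)=z$ on $[-1,1]$, $|\psi|\le1+\eta$, and $\psi$ is constant for $z\ge2$. Choose a smooth function $\alpha(t)$ that vanishes on $[0,t_0]$, with $0\le\alpha'\le1$ and $\alpha(t_1)\ge t_1-2t_0$. Define $\kappa$ by
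\[
1+\kappa\alpha(t_1)/t_1=(1-\delta/t_1)^{-1/2}.
\]
Then $\kappa=(1+o(1))\delta/(2t_1)=O(1/L)$. For $0<t\le t_1$ put
\[
\gamma(\xi)=\frac\kappa{t_1}\psi(t_1\xi),\qquad\zeta(t,y)=y+\alpha(t)\gamma(y/t),\qquad U(t,y)=\Phi_{\rm G}\Big(\frac{\zeta(t,y)}{\sqrt t}\Big).
\]

Write $\xi=y/t$ and $\varrho=\alpha\gamma'(\xi)/t$. Then $\zeta_y=1+\varrho=1+O(1/L)$, so $U(t,\cdot)$ is a distribution function. It solves $U_t+\beta U_y=\frac12U_{yy}$, where
\begin{align*}
(1+\varrho)\beta&=-\zeta_t+\tfrac12\zeta_{yy}+\frac\zeta{2t}(1-\zeta_y^2)\\
&=-\alpha'\gamma+\frac{\alpha\gamma''}{2t^2}-\frac{\xi\varrho^2}2-\frac{\alpha\gamma}t\Big(\varrho+\frac{\varrho^2}2\Big).
\end{align*}
We have $\gamma=O(1)$, $\gamma''=O(L^{-2})$, $\alpha\le t$ and $\alpha/t^2\le L^{3/2}$. Also, $\varrho=0$ unless $|\xi|\le2/t_1$. The last three terms are therefore $o(1)$, and
\[
|\beta|\le\frac{(1+\eta)|\delta|}{2t_1^2}+o(1)\le(1-\eta)v+o(1).
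\]

Set $b(t,x)=\beta(t,x-1)$ for $0<t\le t_1$, and $b=0$ otherwise. For large $M$ this drift is admissible. It vanishes up to time $t_0$, where $U$ is the Brownian distribution function, and it is smooth on $[t_0,t_1]$. By the forward equation, $U(t,\cdot)$ is the distribution function of the displacement $X_t-1$ when absorption is ignored.

For $|y|\le1$ we have $U(t_1,y)=\Phi_{\rm G}(y/\sqrt{t_1-\delta})$. The right side describes a particle released at time $\delta$ into a still fluid. The two positions at time $t_1$ can thus be coupled to agree, except with probability at most $F(t_1-\delta)$. After $t_1$ neither particle has a drift, and we let them move together. By \eqref{eq:envelope}, the probability that the coupling fails, or that either particle is absorbed before $t_1$, is at most
\[
(2+e^v)F(t_1+\bar\delta)\le M^{-1/(1-\eta)+o(1)}=o(1/M).
\]
The laws of all $M$ arrival times are therefore within $o(1)$ in total variation.

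If two release times differ by at most $2\bar\delta$, each can be made to imitate a release at their midpoint. The worst-case error probability is then at least $1/2-o(1)$. Hence $N_1^*\le1+T/(2\bar\delta)$ for large $M$. Letting $\eta\to0$ completes the proof.

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

Write $f=f_\ell$ and $\Lambda=f*\nu$. We attach a finite description to each $\nu$. The classes are the sets of measures that have the same description.

\subsection{A Differential Inequality}

Let $K_0=1+a^2/2+9/(4\ell^2)$ and $y=(\log f)'+K_0$. From \eqref{eq:kernel},
\begin{equation}\label{eq:y}
y(u)\ge1+\frac{\ell^2}{4u^2},\qquad y'(u)\ge-\frac{\ell^2}{u^3}\ge-\frac8\ell\,y(u)^{3/2}.
\end{equation}
For $t>-1$ put $\Phi(t)=\log\Lambda(t)+K_0t$ and $\rho=\Phi'$. Let $\langle\cdot\rangle$ denote the average over the age $t-s$, with weights $f(t-s)\nu(ds)/\Lambda(t)$. Then $\rho=\langle y\rangle\ge1$ and $\rho'=\mathrm{Var}+\langle y'\rangle$, where $\mathrm{Var}=\langle y^2\rangle-\rho^2$. The Cauchy--Schwarz inequality gives $\langle y^{3/2}\rangle\le\rho^{3/2}+(\rho\,\mathrm{Var})^{1/2}$. Hence
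\begin{equation}\label{eq:liyau}
\rho'\ge\mathrm{Var}-\frac8\ell(\rho\,\mathrm{Var})^{1/2}-\frac8\ell\rho^{3/2}\ge-K\rho^{3/2}.
\end{equation}

The atom at $-1$ and the bound on the mass of $\nu$ give
\begin{equation}\label{eq:budget}
\Phi(T+1)-\Phi(-1/2)\le KW .
\end{equation}
By \eqref{eq:liyau}, $(\rho^{-1/2})'\le K$. So $\rho\ge\rho(t)/K$ on $[t,t+\rho(t)^{-1/2}]$, and for every $\tau>0$,
\begin{equation}\label{eq:persist}
\min\{\tau\rho(t),\rho(t)^{1/2}\}\le K\big(\Phi(t+\tau)-\Phi(t)\big).
\end{equation}
Taking $\tau=1/2$ shows that $\rho\le KW^2$ on $[-1/2,T+1/2]$.

\subsection{The Cells}

Let $w_0$ be the largest power of two that does not exceed $\kappa_1(T/W)^{3/4}$. The constant $\kappa_1\le2^{-9}$ is chosen at the end. It affects the constants in the counting bounds, but not those in the analytic estimates.

Put $\gamma=\ell^2/16$. For a dyadic interval $S=[t,t+w]\subset[0,T]$ with $w\le w_0$, let $\tau=w^{2/3}$ and $S^+=[t-w,t+2w]$. Note that $w\le\tau/8$ and $\tau\le1/64$. Call $S$ \emph{good} if
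\begin{enumerate}[label=(G\arabic*)]
\item $\Phi(t+2\tau)-\Phi(t-\tau)\le\gamma/\tau$, and
\item the oscillation of $\rho$ on $S^+$ is at most $1/w$.
\end{enumerate}
By \eqref{eq:persist}, (G1) implies $\rho\le K\tau^{-2}$ on $S^+$.

Start with the intervals of length $w_0$, and repeatedly halve every interval that is not good. The process stops, because $\Phi$ is smooth. The final intervals are the cells. On a cell, (G2) and \eqref{eq:liyau} give
\[
\int_S|\rho'|\le1/w+Kw\tau^{-3}\le K/w,
\]
which is the second claim in \eqref{eq:cells}.

We now count the intervals of length $w$ that are not good. The windows $[t-\tau,t+2\tau]$ overlap at most $4\tau/w$ times. By \eqref{eq:budget}, at most $KW\tau^2/w=KWw^{1/3}$ intervals fail (G1).

Suppose that $S$ satisfies (G1) and fails (G2). Then $\rho\le\bar\rho\triangleq K\min\{\tau^{-2},W^2\}$ on $S^+$. By \eqref{eq:liyau} and \eqref{eq:budget}, the total variation of $\min\{\rho,\bar\rho\}$ on $[-1/2,T+1/2]$ is at most
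\[
\bar\rho+K\bar\rho^{1/2}\int_{-1/2}^{T+1/2}\rho\le KW/\tau .
\]
Each such $S^+$ accounts for more than $1/w$ of this variation, and their interiors overlap at most three times. There are thus at most $KWw/\tau=KWw^{1/3}$ such intervals.

Finally, $T/w_0\le KWw_0^{1/3}$. It follows that, for every dyadic $w\le w_0$,
\begin{equation}\label{eq:number}
\#\{\text{cells of length }w\}\le KWw^{1/3}.
\end{equation}
There are at most $KWw_0^{1/3}\le K\Gamma$ cells in all. The partition is specified by one bit for each interval examined, so it has at most $e^{K\Gamma}$ possible values. It is the first part of the description.

\subsection{Values and Slopes}

List the cells $S_i=[t_i,t_i+w_i]$ from left to right. Record the integers $m_i=\lfloor\Phi(t_i)\rfloor$ and $r_i=\lfloor w_i\rho(t_i)\rfloor$, and put $P_i(z)=m_i+r_i(z-t_i)/w_i$. By (G2),
\begin{equation}\label{eq:affine}
|\rho-r_i/w_i|\le2/w_i,\qquad|\Phi-P_i|\le5\qquad\text{on }S_i^+ .
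\end{equation}
The first pair has at most $K$ values, because only the atom at $-1$ contributes at time zero. Given $(m_i,r_i)$, the next pair has at most $Kw_0/w_i$ values, by \eqref{eq:affine}. By \eqref{eq:number}, the logarithm of the number of possible records is at most
\[
\sum_{w\le w_0}KWw^{1/3}\log(Kw_0/w)\le K\Gamma,
\]
where the sum is over dyadic $w$.

\subsection{Approximation on a Cell}

Fix a cell $S=S_i$, with length $w$, midpoint $z_0$ and $\tau=w^{2/3}$. On the complex disc $|z-z_0|\le w$, define the analytic function
\[
\Upsilon(z)=e^{K_0z-P_i(z)}\int_{s\le t_i-\tau/2}f(z-s)\,\nu(ds).
\]
Here $z-s=u+\mathrm ix$ with $u\ge\tau/4$ and $|x|\le w$. Since $\operatorname{Re}(u+\mathrm ix)^{-1}\ge u^{-1}-x^2u^{-3}$ and $w^2=\tau^3$, we have $|f(u+\mathrm ix)|\le e^{32}f(u)$. With \eqref{eq:affine}, this gives $|\Upsilon|\le K$ on the disc.

For real $t\in S$, the omitted releases have ages $u\le\tau$. By \eqref{eq:y}, $\int_u^{u+\tau}y\ge2\gamma/\tau$ for $0<u\le\tau$. Thus $f(u)\le e^{-2\gamma/\tau+K_0\tau}f(u+\tau)$. By (G1), the omitted part of $\Lambda(t)$ is at most
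\[
e^{-2\gamma/\tau}e^{\Phi(t+\tau)-\Phi(t)}\Lambda(t)\le e^{-\gamma/\tau}\Lambda(t).
\]
On $S$ we therefore have $|e^{\Phi-P_i}-\Upsilon|\le Ke^{-\gamma/\tau}$, while $e^{\Phi-P_i}\ge e^{-5}$.

The Taylor coefficients of $\Upsilon$ in the variable $(z-z_0)/w$ are real and bounded by $K$, and this variable has modulus at most $1/2$ on $S$. For $0<\xi\le1/2$, record the first $\lceil\log_2(1/\xi)\rceil$ coefficients, rounded to multiples of $\xi$. This record has at most $\exp(K\log^2(1/\xi))$ values. Two measures with the same records satisfy
\[
\sup_S|\varphi_\nu-\varphi_{\nu^*}|\le K_2\big(\xi+e^{-\gamma/\tau}\big),
\]
where $K_2\ge1$ depends only on $v$.

Take $\xi=\eta w^q/(2K_2)$. Choose $\kappa_1$ so that $K_2\exp(-\gamma w^{-2/3})\le\eta w^8/2$ for all $w\le\kappa_1$. This gives the first claim in \eqref{eq:cells}.

For $q=0$, these last records have at most $e^{K\Gamma}$ values in all. For $q=8$, \eqref{eq:number} bounds the logarithm of their number by
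\[
\sum_{w\le w_0}KWw^{1/3}\log^2(1/w)\le K\Gamma\log^2(2+L/T).
\]
This completes the proof.

\section{Proof of Lemma~\ref{lem:poisson}}\label{app:poisson}

As in \cite{han}, we express a second moment through permanents and bound it by a determinant. Let $\bar P$ be the law of the observation with all particles present. Any one particle is unobserved with probability at least $1-\theta$, so $P\le\bar P/(1-\theta)$.

Define $\Sigma_{mk}=\int_0^Tf^{(m)}f^{(k)}/J$, with $0/0=0$. The matrix $\Sigma$ is positive semidefinite, has nonnegative entries, and has row sums $\theta_m$. Its eigenvalues thus lie in $[0,\theta]$. Moreover, $\operatorname{tr}\Sigma\le K_1T$.

Put $y_m=1-\theta_m$. At an observation $\{t_1,\dots,t_n\}$, the densities of $\bar P$ and $Q_J$ with respect to $dt_1\cdots dt_n/n!$ are
\[
\sum_{\iota}\ \prod_{i=1}^nf^{(\iota(i))}(t_i)\prod_{m\notin\operatorname{im}\iota}y_m
\qquad\text{and}\qquad e^{-\sum_m\theta_m}\prod_{i=1}^nJ(t_i),
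\]
where $\iota$ ranges over the injections from $\{1,\dots,n\}$ to the particles. Squaring the first density, dividing by the second and integrating gives
\[
\int\Big(\frac{d\bar P}{dQ_J}\Big)^2dQ_J=e^{\sum_m\theta_m}\sum_{|\mathcal S|=|\mathcal S'|}\operatorname{perm}(\Sigma_{\mathcal S,\mathcal S'})\prod_{m\notin\mathcal S}y_m\prod_{m\notin\mathcal S'}y_m ,
\]
where $\mathcal S$ and $\mathcal S'$ range over sets of particles.

Let $\xi$ be a circularly symmetric complex Gaussian vector with covariance $\Sigma$. By Wick's formula, the last sum equals $\E\prod_m|y_m+\xi_m|^2$. Apply $x\le e^{x-1}$ to each factor and evaluate the Gaussian integral. The second moment is then at most
\[
\frac{\exp\big(\sum_m(\theta_m+y_m^2-1)+y^{\mathsf T}\Sigma(\mathsf I-\Sigma)^{-1}y\big)}{\det(\mathsf I-\Sigma)} .
\]
Since $y=(\mathsf I-\Sigma)\mathbf 1$, the quadratic form equals $\sum_m\theta_m(1-\theta_m)$, and the exponent vanishes. Finally,
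\[
-\log\det(\mathsf I-\Sigma)\le\frac{\operatorname{tr}\Sigma}{1-\theta}\le\frac{K_1T}{1-\theta}.
\]
The Cauchy--Schwarz inequality gives $\bar P(\mD)^2\le e^{K_1T/(1-\theta)}Q_J(\mD)$, which proves the lemma.

\end{document}
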